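# A Sharp Dimension Condition for Strong Convergence of Deterministic Fejér Monotone Methods for an Equilibrium Problem with Nonlinear Mappings

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Shinzato and Takahashi obtained strong convergence to a common solution of an equilibrium problem, a variational inequality for an inverse-strongly monotone mapping and a fixed point problem for a nonexpansive mapping. Under their hypotheses, we ask when a deterministic method using finitely many evaluations per iterate can be Fejér monotone as well as strongly convergent to a solution. Suppose that the dimension of the solution set is only known to lie in a nonempty set $D$. In a separable infinite-dimensional Hilbert space, such a method exists if and only if $D\subset\{d,d+1\}$ for some finite $d$. In a nonseparable Hilbert space, it exists if and only if $D\subset\{0,1\}$. In both cases, the limit can be required to be the solution nearest to the starting point if and only if $D=\{0\}$. The existence results come from a shrinking projection method with a moving anchor and additional cuts.

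**Key words and phrases:** *Hilbert space, equilibrium problem, nonexpansive mapping, shrinking projection method, Fejér monotone sequence, strong convergence.*

**Math. Subj. Class.:** *47H05, 47H09, 47J25.*

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. We consider a bifunction $f:C\times C\to\mathbb R$ satisfying the usual conditions (A1)–(A4), recalled in Section 2, a nonexpansive mapping $S:C\to H$, and a mapping $A:C\to H$ which is $\alpha$-inverse-strongly monotone for a given $\alpha>0$, that is,
$$\langle u-v,Au-Av\rangle\ge\alpha\|Au-Av\|^2\qquad(u,v\in C).$$
Write $F(S)$ for the fixed point set of $S$, and put
$$EP(f)=\{u\in C: f(u,v)\ge0\ \ \forall v\in C\},\qquad VI(C,A)=\{u\in C:\langle Au,v-u\rangle\ge0\ \ \forall v\in C\}.$$
We call $(C,f,A,S)$ a *problem* if its solution set
$$\Omega=F(S)\cap VI(C,A)\cap EP(f)$$
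is nonempty. A sequence $\{x_n\}$ is *Fejér monotone* if
$$\|x_{n+1}-z\|\le\|x_n-z\|\qquad\text{for all }z\in\Omega\text{ and all }n.\tag{1.1}$$

The weakly convergent iterations of Takahashi and Toyoda [15] and Tada and Takahashi [13], which treat two of the three sets, are Fejér monotone. Strong convergence for all three sets was obtained in [12] by the shrinking projection method of Takahashi, Takeuchi and Kubota [14].

**Theorem 1.1** (Shinzato and Takahashi [12]). *Given a problem, put $x_0=x\in C$, $C_0=C$ and*
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)SP_C(I-\lambda_nA)T_{r_n}x_n,\\ C_{n+1}=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\ x_{n+1}=P_{C_{n+1}}x,\end{cases}$$
*where $P_K$ is the metric projection onto $K$ and $T_r$ is the resolvent of $f$. If $0\le\alpha_n\le c<1$, $\inf r_n>0$ and $0<a\le\lambda_n\le b<2\alpha$, then $x_n\to P_\Omega x$ strongly.*

It is natural to ask whether this theorem can be improved so as to retain (1.1). Several classical Fejér monotone iterations can fail to converge strongly, as shown by Genel and Lindenstrauss [7], Güler [8] and Hundal [9]; for Cesàro means see Bauschke and Tung [5]. The weak-to-strong principle of Bauschke and Combettes [2] restores strong convergence but does not guarantee (1.1).

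Some conditions on the solution set make Fejér monotone sequences converge. Nonempty interior is the classical one, and Arakcheev and Bauschke [1] give a version relative to the affine hull. Bauschke, Dao and Moursi [4] treat asymptotically regular sequences and sets of codimension one in finite-dimensional spaces. These results concern given iterations or sequences, and do not decide whether some other method has both properties.

In this paper, we decide this for every class of problems defined by the dimension of $\Omega$, allowing all deterministic methods that use finitely many evaluations per iterate. Let $H$ be infinite-dimensional, and suppose we know only that $\dim\Omega$ belongs to a nonempty set $D$. Theorem 5.1 gives the following necessary and sufficient conditions for a method to exist.

| Requirement in addition to (1.1) | $H$ separable | $H$ nonseparable |
|---|---|---|
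| strong convergence to a point of $\Omega$ | $D\subset\{d,d+1\}$ for some finite $d$ | $D\subset\{0,1\}$ |
| strong convergence to $P_\Omega x$ | $D=\{0\}$ | $D=\{0\}$ |

In $\ell^2$, for example, the first requirement can be met for $D=\{0,1\}$ and for $D=\{1,2\}$, but not for $D=\{0,2\}$.

Section 3 constructs the method. It makes finitely many cuts at each step, and we give no bound on their number. Section 4 constructs the counterexamples. It uses a resisting oracle in the sense of Nemirovsky and Yudin [10], and it borrows from Hundal [9] the idea of slow quarter turns through an orthonormal sequence. Outer approximation of fixed point sets also underlies the computability results of Neumann [11]. Section 5 gives the classification and applies it to the three problems separately.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B$ for the closed unit ball, and $\mathbb N_0=\mathbb N\cup\{0\}$. The dimension of a set is that of its affine hull, taken in $\mathbb N_0\cup\{\infty\}$. The conditions on $f$ are the following, for all $u,v,w\in C$:

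(A1) $f(u,u)=0$;

(A2) $f(u,v)+f(v,u)\le0$;

(A3) $\limsup_{t\downarrow0}f(tw+(1-t)u,v)\le f(u,v)$;

(A4) $f(u,\cdot)$ is convex and lower semicontinuous.

A mapping $R$ is firmly nonexpansive if
$$\|Ru-Rv\|^2+\|(u-Ru)-(v-Rv)\|^2\le\|u-v\|^2.\tag{2.1}$$
Metric projections and $I-\alpha A$ have this property, and $VI(C,A)=F(P_C(I-\alpha A))$.

We use two more standard facts. First, if $W:H\to H$ is nonexpansive, $\{x_n\}$ is Fejér monotone with respect to $F(W)\neq\emptyset$ and $x_n-Wx_n\to0$, then $\{x_n\}$ converges weakly to a point of $F(W)$; see [3]. Second, by the Kirszbraun–Valentine theorem [16], a nonexpansive mapping from a subset of a Hilbert space into that space has a nonexpansive extension to the whole space.

**Lemma 2.1** (see [6]). *For $r>0$ and $q\in H$, exactly one point $u=T_rq\in C$ satisfies $f(u,v)+\frac1r\langle v-u,u-q\rangle\ge0$ for all $v\in C$. The mapping $T_r$ is firmly nonexpansive and $F(T_r)=EP(f)$.*

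A *method* is a deterministic rule which knows $H$, $C$, $\alpha$ and a starting point $x_0=x\in C$. From its previous actions and the answers received, it chooses its next action, which is one of the following:

* an *evaluation* of $Sq$, $Aq$, $T_rq$ or the function $f(q,\cdot)$, with any $q$ in the relevant domain and any $r>0$;
* the output of the next term of $\{x_n\}$.

Memory and computation are unrestricted. The method *solves a problem monotonically* from $x$ if it outputs an infinite sequence which satisfies (1.1) and converges strongly to a point of $\Omega$.

**Lemma 2.2.** *For every problem, $W=SP_C(I-\alpha A)T_1:H\to H$ is nonexpansive and $F(W)=\Omega$.*

*Proof.* Only $F(W)\subset\Omega$ needs proof. Let $Wv=v$ and $z\in\Omega$, and put $u=T_1v$ and $y=P_C(u-\alpha Au)$. Then
$$\|v-z\|\le\|y-z\|\le\|(I-\alpha A)u-(I-\alpha A)z\|\le\|u-z\|\le\|v-z\|.$$
By (2.1), a firmly nonexpansive mapping which preserves the distance between two points preserves their difference. Hence $y=u=v$, and so $v=T_1v=P_C(v-\alpha Av)=Sv$. $\square$

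For $q\in H$, the *cut*
$$\Gamma(q)=\{z\in H:\|Wq-z\|\le\|q-z\|\}$$
is closed and convex, contains $\Omega$, and is known after three evaluations. For $h\in H$, put
$$Z_0(h)=H,\qquad Z_{l+1}(h)=Z_l(h)\cap\Gamma(P_{Z_l(h)}h).$$
Theorem 1.1, applied to $(H,0,0,W)$ with $\alpha_n=0$, gives $P_{Z_l(h)}h\to P_\Omega h$. In each finite-dimensional subspace $E$, fix a dense sequence $\{h_i\}$, and put
$$L_l(E)=Z_l(h_1)\cap\dots\cap Z_l(h_l).$$
These sets decrease with $l$, and each is an intersection of finitely many cuts.

We measure the flatness of a set by Gram determinants. Put $[a_1,\dots,a_m]=\det(\langle a_i,a_j\rangle)^{1/2}$, the empty determinant being $1$. Then
$$[a_1,\dots,a_m]=[a_1,\dots,a_{m-1}]\operatorname{dist}(a_m,\operatorname{span}\{a_1,\dots,a_{m-1}\}).\tag{2.2}$$
For a bounded set $K$, define
$$\operatorname{vol}_m(K)=\sup\{[y_1-y_0,\dots,y_m-y_0]:y_0,\dots,y_m\in K\},\qquad\operatorname{vol}_m(\emptyset)=0.$$

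**Lemma 2.3.** *Let $E$ be a finite-dimensional subspace with $\dim P_E\Omega<m$, and let $B'$ be a closed ball. Then $\operatorname{vol}_m(P_E(L_l(E)\cap B'))\to0$ as $l\to\infty$.*

*Proof.* Put $L=\bigcap_lL_l(E)$. For each $i$,
$$\operatorname{dist}(h_i,L)\ge\lim_l\operatorname{dist}(h_i,Z_l(h_i))=\operatorname{dist}(h_i,\Omega).$$
By density, $\operatorname{dist}(h,L)\ge\operatorname{dist}(h,\Omega)$ for all $h\in E$. Let $y\in L$, $h\in E$ and $t>0$. Squaring $\|th-P_\Omega(th)\|\le\|th-y\|$, we obtain
$$\langle h,y\rangle\le\sup_{z\in\Omega}\langle h,z\rangle+\frac{\|y\|^2}{2t}.$$
Letting $t\to\infty$ and using the separation theorem in $E$, we get $P_EL\subset\overline{P_E\Omega}$. Thus $\dim P_EL<m$.

If the assertion fails, there are $\varepsilon>0$ and points $y^l_0,\dots,y^l_m\in L_l(E)\cap B'$ with
$$[P_E(y_1^l-y_0^l),\dots,P_E(y_m^l-y_0^l)]\ge\varepsilon$$
for all $l$. Along a subsequence these points converge weakly to points of $L$, and their images under $P_E$ converge strongly. This contradicts $\dim P_EL<m$. $\square$

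**Lemma 2.4.** *Let $\{M_n\}$ be an increasing sequence of closed subspaces, and let $u_n\in M_n$ be unit vectors such that*
$$\sum_n\|u_{n+1}-u_n\|^2<\infty,\qquad\sum_n\operatorname{dist}(P_{M_n}u_{n+1},\mathbb Ru_n)<\infty.$$
*Then $\{u_n\}$ converges strongly.*

*Proof.* We have $\langle P_{M_n}u_{n+1},u_n\rangle=1-\frac12\|u_{n+1}-u_n\|^2$. Hence
$$\gamma_n:=\|P_{M_n}u_{n+1}-u_n\|\le\tfrac12\|u_{n+1}-u_n\|^2+\operatorname{dist}(P_{M_n}u_{n+1},\mathbb Ru_n),$$
and $\sum\gamma_n<\infty$. If $i\le n$, then $u_i\in M_n$, so $|\langle u_i,u_{n+1}-u_n\rangle|\le\gamma_n$. Therefore, for $m>i$,
$$\tfrac12\|u_m-u_i\|^2=\langle u_i,u_i-u_m\rangle\le\sum_{n\ge i}\gamma_n.$$
Thus $\{u_n\}$ is a Cauchy sequence. $\square$

## 3 Strong convergence theorem

In this section, we modify the shrinking projection method in two ways. We project $x_n$ instead of $x$, which gives (1.1). We also add cuts until a finite-dimensional projection of a bounded part of the remaining set is almost flat.

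**Theorem 3.1.** *Let $d\in\mathbb N_0$, and let $(C,f,A,S)$ be a problem with $d\le\dim\Omega\le d+1$. Let $\{b_n\}$ be a sequence in $H$, whose linear span is assumed to be dense if $d\ge1$. Put $x_0=x\in C$, $C_0=C$, $B_n=x+nB$ and*
$$\begin{cases}E_n=\operatorname{span}\{x_i-x,\ b_i:0\le i\le n\},\\ l_n=\min\{l\in\mathbb N:\operatorname{vol}_{d+2}(P_{E_n}(L_l(E_n)\cap B_n))\le2^{-n}\},\\ C_{n+1}=C_n\cap\Gamma(x_n)\cap L_{l_n}(E_n),\\ x_{n+1}=P_{C_{n+1}}x_n,\qquad n\in\mathbb N_0.\end{cases}$$
*Then each step uses finitely many evaluations, $\{x_n\}$ is Fejér monotone, and $\{x_n\}$ converges strongly to a point of $\Omega$.*

*Proof.* Since $\dim P_{E_n}\Omega\le d+1$, Lemma 2.3 shows that $l_n$ is finite. It is found by testing $l=1,2,\dots$, and each test uses finitely many evaluations. Each $C_n$ is closed and convex and contains $\Omega$. So $\{x_n\}$ is well defined, and (2.1) gives
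$$\|x_{n+1}-u\|^2+\|x_{n+1}-x_n\|^2\le\|x_n-u\|^2\qquad(u\in\Omega).$$
Hence (1.1) holds and
$$\sum_n\|x_{n+1}-x_n\|^2<\infty.\tag{3.1}$$
From $x_{n+1}\in\Gamma(x_n)$ we get $\|x_n-Wx_n\|\le2\|x_{n+1}-x_n\|\to0$. Thus $x_n\rightharpoonup z$ for some $z\in\Omega$. Put $\rho=\lim\|x_n-z\|$, and assume that $\rho>0$. We shall obtain a contradiction from Lemma 2.4.

Let $Q_n=P_{E_n}$, and let $E$ be the closure of $\bigcup E_n$. For $v\in E$,
$$Q_nv\to v,\qquad\sum_n\|Q_{n+1}v-Q_nv\|^2\le\|v\|^2.\tag{3.2}$$
Since $E$ is weakly closed, $z-x\in E$. Put
$$a_n=Q_n(x_{n+1}-z)=(x_n-x)-Q_n(z-x)+Q_n(x_{n+1}-x_n).$$
By (3.1) and (3.2), we have $a_n-(x_n-z)\to0$ and
$$a_n\rightharpoonup0,\qquad\|a_n\|\to\rho,\qquad\sum_n\|a_{n+1}-a_n\|^2<\infty.\tag{3.3}$$

Next we remove $d$ directions of $\Omega$. Since $\dim\Omega\ge d$, there are linearly independent vectors $v_1,\dots,v_d$ with $z+v_i\in\Omega$. They belong to $E$, because $E=H$ when $d\ge1$. The subspaces
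$$M_n=\{h\in E_n:\langle h,v_i\rangle=0,\ 1\le i\le d\}$$
increase with $n$, and $M_n$ is the orthogonal complement of $\{Q_nv_1,\dots,Q_nv_d\}$ in $E_n$. The Gram matrix $\Lambda_n$ of these $d$ vectors converges to an invertible matrix. So, for large $n$,
$$g_n:=P_{M_n}a_n=a_n-\sum_{i,j=1}^d(\Lambda_n^{-1})_{ij}\langle a_n,v_j\rangle Q_nv_i.$$
When $d=0$, this means $M_n=E_n$ and $g_n=a_n$.

Every factor in the last sum is bounded and has square-summable increments. This follows from (3.2), (3.3) and
$$\Lambda_{n+1}^{-1}-\Lambda_n^{-1}=\Lambda_{n+1}^{-1}(\Lambda_n-\Lambda_{n+1})\Lambda_n^{-1}.$$
Hence $\{g_n\}$ has square-summable increments. Moreover $\langle a_n,v_j\rangle\to0$, so $g_n-a_n\to0$ and $\|g_n\|\to\rho>0$. Therefore the unit vectors $u_n=g_n/\|g_n\|\in M_n$, defined for large $n$, satisfy
$$u_n\rightharpoonup0,\qquad\sum_n\|u_{n+1}-u_n\|^2<\infty.\tag{3.4}$$

Finally, we use the choice of $l_n$. For large $n$, the points
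$$z,\ z+v_1,\ \dots,\ z+v_d,\ x_{n+1},\ x_{n+2}$$
lie in $C_{n+1}\cap B_n$. Also $Q_n(x_{n+2}-z)=Q_na_{n+1}$ and $P_{M_n}Q_na_{n+1}=P_{M_n}g_{n+1}$. Applying (2.2) twice, we get
$$\begin{aligned}2^{-n}&\ge[Q_nv_1,\dots,Q_nv_d,a_n,Q_na_{n+1}]\\&=(\det\Lambda_n)^{1/2}\,\|g_n\|\,\|g_{n+1}\|\operatorname{dist}(P_{M_n}u_{n+1},\mathbb Ru_n).\end{aligned}$$
The first three factors have positive limits, so the distances are summable. By Lemma 2.4, $\{u_n\}$ converges strongly to a unit vector, contrary to (3.4). Hence $\rho=0$. $\square$

## 4 Nonexistence theorems

In this section, $H$ is infinite-dimensional, and we fix a method and a starting point $x$. To a nonexpansive mapping $S:H\to H$ with $F(S)\ne\emptyset$ we associate the problem $\mathcal P(S)$ given by
$$C=H,\qquad A=\frac1{2\alpha}(I-S),\qquad f(u,v)=\langle u-Su,v-u\rangle.$$
Since $I-S$ is $\frac12$-inverse-strongly monotone, all the hypotheses hold, and $F(S)=VI(H,A)=EP(f)$.

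The answer to an evaluation at $q$ is determined by a single pair $(p,Sp)$, in the sense that every nonexpansive mapping with the same value at $p$ gives the same answer. For $Sq$, $Aq$ and $f(q,\cdot)$, take $p=q$. For $T_rq$, take $p=T_rq$, the unique solution of $p+r(p-Sp)=q$. In every case, $q\notin F(S)$ implies $p\notin F(S)$.

For a finite set $G\subset H\times H$, let $E(G)$ be the span of all vectors occurring in $G$, and put
$$U(G)=\{z\in H:\|s-z\|<\|p-z\|\text{ for all }(p,s)\in G\}.$$
This set is open. Squaring its defining inequalities shows that
$$U(G)+E(G)^\perp=U(G).\tag{4.1}$$
We call $(G,K)$ a *position* if $K$ is a nonempty compact convex subset of $U(G)$ and $\|s-s'\|<\|p-p'\|$ for all distinct $(p,s),(p',s')\in G$. Here $G$ records the answers given so far, and $K$ is a solution set that is still possible.

An *extension* of $G$ is a nonexpansive mapping $S:H\to H$ with $Sp=s$ for all $(p,s)\in G$. We say that $G$ *determines* a part of the run of the method if that part is the same for all problems $\mathcal P(S)$ with $S$ an extension of $G$.

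**Lemma 4.1.** *If $(G,K)$ is a position, then $G$ has an extension $S$ with $F(S)=K$ such that adding to $G$ finitely many pairs $(p,Sp)$ with $p\notin K$ again gives a position with the same $K$.*

*Proof.* After a translation, $0\in K\subset\mu B$ with $\mu>0$. Put $P=P_K$ and
$$\varphi(u)=\min\Big\{\frac{\|u-Pu\|}{2\mu},\frac\pi2\Big\},\qquad Ru=(\cos\varphi(u))Pu.$$
For $u,v\in H$, let $a=\varphi(u)$, $b=\varphi(v)$ and $t=(a+b)/2$. Then
$$Ru-Rv=\frac{\cos a+\cos b}2(Pu-Pv)+(\cos a-\cos b)\frac{Pu+Pv}2.$$
We have $0\le(\cos a+\cos b)/2\le\cos t$ and $|\cos a-\cos b|\le|a-b|\sin t$. By the Cauchy–Schwarz inequality and (2.1),
$$\begin{aligned}\|Ru-Rv\|&\le\cos t\,\|Pu-Pv\|+\tfrac12\sin t\,\|(u-Pu)-(v-Pv)\|\\&\le(1-\tfrac34\sin^2t)^{1/2}\|u-v\|.\end{aligned}$$
Note that $R$ is the identity on $K$, and that $t>0$ if $u\notin K$.

Define $S'$ to be the identity on $K$, and put $S'p=(s-\varepsilon Rp)/(1-\varepsilon)$ for $(p,s)\in G$. The inequalities defining a position are strict, $G$ is finite and $K$ is compact. So $S'$ is nonexpansive for small $\varepsilon\in(0,1)$. Extend it nonexpansively to $H$, and put $S=(1-\varepsilon)S'+\varepsilon R$. Then $S$ extends $G$, fixes the points of $K$, and satisfies $\|Su-Sv\|<\|u-v\|$ whenever $u\notin K$ and $v\neq u$. Both assertions follow from this strict inequality. $\square$

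The next two lemmas let us control the fixed point set after infinitely many answers.

**Lemma 4.2.** *Let $(G,K)$ be a position and $i\in\mathbb N$. Then there is a position $(G',K)$ with $G'\supset G$ such that:*

*(a) $\operatorname{dist}(k,E(G'))\le1/i$ for all $k\in K$;*

*(b) if $\|z\|\le i$ and $\|s-z\|\le\|p-z\|$ for all $(p,s)\in G'$, then $\|P_{E(G)}(z-k)\|<1/i$ for some $k\in K$.*

We call such a $G'$ an *$i$-refinement* of $(G,K)$.

*Proof.* Take $S$ from Lemma 4.1. The set
$$Y=\{z\in iB:\operatorname{dist}(P_{E(G)}z,P_{E(G)}K)\ge1/i\}$$
is weakly compact and disjoint from $K$. Each $p\in Y$ lies in the weakly open half-space $\{z:\|Sp-z\|>\|p-z\|\}$. Finitely many of these half-spaces cover $Y$, and adding the corresponding pairs $(p,Sp)$ gives (b).

Since $K$ is compact, it has empty interior. So there are finitely many points $p\notin K$ such that the balls $p+\frac1iB$ cover $K$. Adding their pairs $(p,Sp)$ gives (a). $\square$

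**Lemma 4.3.** *Let $(G_i,K_i)$, $i\in\mathbb N$, be positions such that $G_{i+1}$ contains an $i$-refinement of $(G_i,K_i)$ and $\bigcup K_i$ is bounded. Let $K$ be a nonempty compact convex set with $\operatorname{dist}(k,K_i)\to0$ for every $k\in K$. Suppose that $K$ contains all weak cluster points of all sequences $\{k_i\}$ with $k_i\in K_i$. Then the $G_i$ have a common extension $S$ with $F(S)=K$.*

*If $H$ is nonseparable, then for every $m\in\mathbb N_0\cup\{\infty\}$ they also have a common extension with $\dim F(S)=\dim K+m$.*

*Proof.* Let $E$ be the closure of $\bigcup E(G_i)$. It is separable, and $K\subset E$ by (a). Since $K_i\subset U(G_l)$ for $i\ge l$, we have $\|s-k\|\le\|p-k\|$ for all $k\in K$ and $(p,s)\in\bigcup G_l$. By the Kirszbraun–Valentine theorem, some nonexpansive $\widetilde S:E\to E$ agrees with every $G_l$ and fixes the points of $K$.

Let $z\in F(\widetilde S)$. By (b), for large $i$ there are $k_i\in K_i$ with $\|P_{E(G_i)}(z-k_i)\|<1/i$. Let $k\in K$ be a weak cluster point of $\{k_i\}$. Then $P_{E(G_l)}(z-k)=0$ for every $l$, and so $z=k$. Thus $F(\widetilde S)=K$.

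For any closed subspace $V\subset E^\perp$, the mapping $S=\widetilde SP_E+P_V$ is a common extension with $F(S)=K+V$. For the first assertion, take $V=\{0\}$. If $H$ is nonseparable, then $E^\perp$ is infinite-dimensional, and we can take $\dim V=m$. $\square$

We now show that a convergent method can be led close to a small perturbation of $K$ while every point of that set remains a possible solution.

**Lemma 4.4.** *Let $d'\in\mathbb N_0\cup\{\infty\}$. Suppose that the method converges strongly to a solution of $\mathcal P(S)$ whenever $F(S)$ is compact and of dimension $d'$. Let $(G,K)$ be a position with $\dim K\le d'$, and let $\delta>0$ and $n\in\mathbb N_0$. Then there are a position $(G^*,K^*)$, a vector $w\in\delta B$ and an index $n^*>n$ such that $G^*\supset G$, $G^*$ determines $x_0,\dots,x_{n^*}$, and*
$$\dim K^*=d',\qquad K+w\subset K^*\subset K+w+\delta B,\qquad\operatorname{dist}(x_{n^*},K^*)<\delta.$$
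*If the limit on these problems is always $P_{F(S)}x$, we can also have $\|x_{n^*}-P_{K^*}x\|<\delta$.*

*Proof.* Choose a compact convex set $K'$ of dimension $d'$ with
$$K\subset K'\subset(K+\delta B)\cap U(G).$$
If $\dim K<d'$, such a set is obtained by adding to $K$ a small multiple of the closed convex hull of $0$ and the vectors $y_j/j$, where the $y_j$ are $d'-\dim K$ orthonormal vectors orthogonal to $K$.

Put $G_1=G$ and $w_1=0$. Suppose that $(G_i,K'+w_i)$ is a position and that $G_i$ determines the first $i-1$ actions and their answers. Then the $i$-th action is determined. Let $G'$ be an $i$-refinement of this position.

If the action is an output, put $G_{i+1}=G'$ and $w_{i+1}=w_i$. If it is an evaluation at $q$, choose $w_{i+1}$ with
$$\|w_{i+1}-w_i\|\le2^{-i}\delta,\qquad K'+w_{i+1}\subset U(G'),\qquad q\notin K'+w_{i+1}.$$
This is possible because $U(G')$ is open and the compact set $q-K'$ has empty interior. Apply Lemma 4.1 to $(G',K'+w_{i+1})$, and form $G_{i+1}$ by adding to $G'$ the pair $(p,Sp)$ which determines the answer. Since $p\notin K'+w_{i+1}$, we again have a position.

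The $w_i$ converge to some $w_\infty$. By Lemma 4.3, the $G_i$ have a common extension $S$ with $F(S)=K'+w_\infty$. The method converges to a solution of $\mathcal P(S)$, so $\operatorname{dist}(x_{n^*},K'+w_\infty)<\delta$ for some $n^*>n$. For large $i$, the set $G_i$ determines $x_0,\dots,x_{n^*}$, and $\operatorname{dist}(x_{n^*},K'+w_i)<\delta$. Take $G^*=G_i$, $K^*=K'+w_i$ and $w=w_i$.

The last assertion follows in the same way, since $P_{K'+w_i}x=w_i+P_{K'}(x-w_i)\to P_{K'+w_\infty}x$. $\square$

**Theorem 4.5.** *Let $H$ be infinite-dimensional, and let $d,d'\in\mathbb N_0\cup\{\infty\}$ satisfy $d+2\le d'$, the case $d=d'=\infty$ included. Suppose that a method solves $\mathcal P(S)$ monotonically from $x$ whenever $F(S)$ is compact and of dimension $d'$. Then there is a problem $\mathcal P(S)$, with $F(S)$ compact and of dimension $d$, on which the method outputs a sequence that does not converge strongly.*

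*If $H$ is nonseparable, then for every $m\in\mathbb N_0\cup\{\infty\}$ the same failure occurs on a problem $\mathcal P(S)$ with $\dim F(S)=m$, where $F(S)$ need not be compact.*

*Proof.* Fix a compact convex set $N\ni0$ of dimension $d$ such that $N^\perp$ is infinite-dimensional. During the construction we shall choose orthonormal vectors $e_1,e_2,\dots\in N^\perp$. For $k\in\mathbb N$ and $1\le l\le2^{k+5}$, consider the sectors
$$\Sigma_{k,l}=\Big\{r(\cos t\,e_k+\sin t\,e_{k+1}):0\le r\le3,\ \frac{l\pi}{2^{k+6}}\le t\le\frac\pi2\Big\}.$$
For fixed $k$ they decrease to the segment $[0,3e_{k+1}]$. Let $\Sigma_1=[0,3e_1]$, and let $\Sigma_2,\Sigma_3,\dots$ list the sectors in lexicographic order.

Put $\theta_j=\pi/2^{k+6}$ when $\Sigma_{j+1}=\Sigma_{k,l}$. Every nonzero vector of $\Sigma_j$ makes an angle at most $\theta_j$ with some vector of $\Sigma_{j+1}$ of norm $3$. With $\delta_j=2^{-j-4}$, we have
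$$\sum_{j\ge1}3\theta_j^2=\frac{3\pi^2}{128}<\frac14,\qquad\sum_{j\ge1}4\delta_j=\frac14.\tag{4.2}$$

We first construct positions $(G_j,K_j)$, vectors $w_j$ and indices $n_j$ such that $G_j$ determines $x_0,\dots,x_{n_j}$ and
$$w_j+N+\Sigma_j\subset K_j\subset w_j+N+\Sigma_j+\delta_jB,\qquad\operatorname{dist}(x_{n_j},K_j)<\delta_j.\tag{4.3}$$
Start with any unit vector $e_1\in N^\perp$, and put
$$G_1=\emptyset,\qquad w_1=x-e_1,\qquad K_1=w_1+N+\Sigma_1,\qquad n_1=0.$$

Given the $j$-th position, let $G'$ be a $j$-refinement of it. If $\Sigma_{j+1}$ is to be $\Sigma_{k,1}$, choose the unit vector $e_{k+1}$ at this moment, orthogonal to $N$, to $e_1,\dots,e_k$ and to $E(G')$. Then $\Sigma_{j+1}\subset\Sigma_j+\mathbb Re_{k+1}$. In all other cases $\Sigma_{j+1}\subset\Sigma_j$. So, by (4.1), $(G',w_j+N+\Sigma_{j+1})$ is a position, and its set has dimension at most $d+2\le d'$.

Lemma 4.4 with $\delta=\delta_{j+1}$ now gives $(G_{j+1},K_{j+1})$, $w_{j+1}$ and $n_{j+1}>n_j$ satisfying (4.3), with
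$$G_{j+1}\supset G',\qquad\dim K_{j+1}=d',\qquad\|w_{j+1}-w_j\|\le\delta_{j+1}.$$

Next we show that the sequence so determined does not converge strongly. By (4.3), there are $\nu_j\in N$ and $\xi_j\in\Sigma_j$ with
$$\|x_{n_j}-w_j-\nu_j-\xi_j\|\le2\delta_j,\tag{4.4}$$
where we take $\nu_1=0$ and $\xi_1=e_1$. By Lemma 4.1, some extension of $G_{j+1}$ has fixed point set $K_{j+1}$. The method is Fejér monotone on that problem, so
$$\|x_{n_{j+1}}-z\|\le\|x_{n_j}-z\|\qquad(z\in K_{j+1}).$$
Take $z=w_{j+1}+\nu_j+\zeta$ with $\zeta\in\Sigma_{j+1}$. Since $\nu_{j+1}-\nu_j$ is orthogonal to $\xi_{j+1}-\zeta$, (4.4) gives
$$\begin{aligned}\|\xi_{j+1}-\zeta\|&\le\|x_{n_{j+1}}-z\|+2\delta_{j+1}\\&\le\|\xi_j-\zeta\|+2\delta_j+3\delta_{j+1}\le\|\xi_j-\zeta\|+4\delta_j.\end{aligned}\tag{4.5}$$

With $\zeta=0$, this and (4.2) show that $\rho_j:=\|\xi_j\|\le5/4$. Now choose $\zeta\in\Sigma_{j+1}$ with $\|\zeta\|=3$ and $\langle\xi_j,\zeta\rangle\ge3\rho_j\cos\theta_j$. Then
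$$\|\xi_j-\zeta\|^2\le(3-\rho_j)^2+3\rho_j\theta_j^2\le(3-\rho_j+3\theta_j^2)^2.$$
Hence, by (4.5),
$$\rho_{j+1}\ge3-\|\xi_{j+1}-\zeta\|\ge\rho_j-3\theta_j^2-4\delta_j.$$
From $\rho_1=1$ and (4.2), we get $\|\xi_j\|\ge1/2$ for all $j$.

On the other hand, every sequence $\{\zeta_j\}$ with $\zeta_j\in\Sigma_j$ converges weakly to $0$. So $\{\xi_j\}$ does not converge strongly. The $w_j$ converge to some $w$, and (4.4) gives $P_{N^\perp}(x_{n_j}-w)-\xi_j\to0$. Therefore $\{x_n\}$ does not converge strongly.

Finally, we realize this sequence on one problem. By (4.3), the positions $(G_j,K_j)$ satisfy the hypotheses of Lemma 4.3 with $K=w+N$. So the $G_j$ have a common extension $S$ with $F(S)=w+N$, and the method outputs $\{x_n\}$ on $\mathcal P(S)$. If $H$ is nonseparable, carry out the construction with $d=0$ and use the second assertion of Lemma 4.3. $\square$

If we insist on the limit given by Theorem 1.1, one dimension is already too many.

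**Theorem 4.6.** *Let $H$ be infinite-dimensional, $x\in H$ and $1\le d'\le\infty$. No method started at $x$ is Fejér monotone and strongly convergent to $P_{F(S)}x$ on every problem $\mathcal P(S)$ with $F(S)$ compact and of dimension $d'$.*

*Proof.* Suppose that such a method exists. We may take $x=0$. Let $e_1$ be a unit vector and $0<\delta<1$. Apply Lemma 4.4, with its last assertion, to $(\emptyset,J_1)$, where $J_1=[e_1,2e_1]$. This gives a position $(G_1,K_1)$, a vector $w$ and an index $n_1$.

Choose a unit vector $e_2$ orthogonal to $e_1$ and $E(G_1)$, and put $J_2=[e_1+e_2,2e_1]$. By (4.1), $(G_1,w+J_2)$ is a position. A second application of the lemma gives $(G_2,K_2)$ and $n_2>n_1$. For $i=1,2$, the Hausdorff distance between $K_i$ and $J_i$ is at most $3\delta$, and $\|x_{n_i}-P_{K_i}0\|<\delta$.

Take $k\in J_i$ within $3\delta$ of $P_{K_i}0$. Then $\|k\|\le\|P_{J_i}0\|+6\delta$, and so
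$$\|k-P_{J_i}0\|^2\le\|k\|^2-\|P_{J_i}0\|^2=O(\delta),$$
with an absolute constant. Thus $x_{n_1}$ is within $O(\sqrt\delta)$ of $P_{J_1}0=e_1$, and $x_{n_2}$ is within $O(\sqrt\delta)$ of $P_{J_2}0=e_1+e_2$. For a point $z\in K_2$ within $3\delta$ of $2e_1$, we get
$$\|x_{n_1}-z\|=1+O(\sqrt\delta),\qquad\|x_{n_2}-z\|=\sqrt2+O(\sqrt\delta).$$
For small $\delta$, this violates (1.1) on the problem which Lemma 4.1 associates with $(G_2,K_2)$. $\square$

## 5 Applications

In this section, we draw three consequences. The first is the classification announced in the introduction.

**Theorem 5.1.** *Let $H$ be infinite-dimensional and $\emptyset\ne D\subset\mathbb N_0\cup\{\infty\}$. Consider deterministic methods, in the sense of Section 2, which solve every problem with $\dim\Omega\in D$ monotonically from every starting point $x\in C$.*

*(1) If $H$ is separable, such a method exists if and only if $D\subset\{d,d+1\}$ for some $d\in\mathbb N_0$.*

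*(2) If $H$ is nonseparable, such a method exists if and only if $D\subset\{0,1\}$.*

*(3) In either case, such a method with limit always equal to $P_\Omega x$ exists if and only if $D=\{0\}$.*

*Proof.* Sufficiency follows from Theorem 3.1. In (1), take a dense sequence $\{b_n\}$. In (2) and (3), take $d=0$ and $b_n=0$.

If the condition in (1) fails, then $D$ contains $d,d'$ with $d+2\le d'$, possibly both infinite, and Theorem 4.5 applies. If the condition in (2) fails, then $D$ contains some $d'\ge2$, and the second assertion of Theorem 4.5 applies with $m=d'$. Necessity in (3) is Theorem 4.6. $\square$

The same boundary holds for each of the three problems on its own.

**Theorem 5.2.** *Theorem 5.1 remains true if we admit only equilibrium problems ($A=0$, $S=I$), only variational inequalities ($f=0$, $S=I$), or only fixed point problems ($f=0$, $A=0$).*

*Proof.* Sufficiency is a special case of Theorem 5.1. A method for one of these classes can be run on the corresponding component of $\mathcal P(S)$, whose solution set is $F(S)$. So Theorems 4.5 and 4.6 give necessity as before. $\square$

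Lastly, information on the shape of $\Omega$ can replace information on its dimension. The next result covers closed affine solution sets of unknown, possibly infinite, dimension.

**Theorem 5.3.** *Let $H$ be any real Hilbert space. Suppose that the solution set of a problem has the form $\Omega=\Omega_0+V$, where $\dim\Omega_0\le1$ and $V$ is a closed linear subspace. Then the iteration of Theorem 3.1 with $d=0$ and $b_n=0$ solves the problem monotonically from every $x\in C$. If $\Omega$ is affine, the limit is $P_\Omega x$.*

*Proof.* The upper bound on $\dim\Omega$ was used in Theorem 3.1 only to show that $l_n$ is finite. We have $E_0=\{0\}$. If $E_n\subset V^\perp$, then $\dim P_{E_n}\Omega\le1$, and $l_n$ is finite by Lemma 2.3. Moreover, for $z\in\Omega$ and all $v\in V$,
$$\langle x_n-x_{n+1},z+v-x_{n+1}\rangle\le0.$$
This forces $x_{n+1}-x_n\in V^\perp$, so $E_{n+1}\subset V^\perp$. Thus the iteration is well defined, and the proof of Theorem 3.1 applies.

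If $\Omega$ is affine, take $V=\Omega-\Omega$. The limit $z$ satisfies $z-x\in V^\perp$, and hence $z=P_\Omega x$. $\square$
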